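# Zero-Forcing Needs $n\ln n$ Antennas: Receive Beamforming for Differentially Private Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—In over-the-air federated learning (AirFL), the receive combiner of a multi-antenna base station (BS) sets the aggregation noise, and hence both the convergence bound and the level of differential privacy (DP). A recent study determined when DP comes as a *perk* by taking the zero-forcing (ZF) combiner to be optimal whenever there are at least as many antennas as devices. That premise is false in general, and in this paper we ask how many antennas make it true. For $n$ devices and $m$ antennas in i.i.d. Rayleigh fading, we prove that ZF with the best phases becomes globally optimal at the sharp threshold $m=n\ln n-\Theta(n\sqrt{\ln n})$. Both the fraction of devices that should reduce their power and the relative excess noise of ZF have mean $\exp(-m/n-\Theta(\sqrt{m/n}))$. These statements concern the exact minimizer of a non-convex problem that is NP-hard in the worst case. We control it by comparison with an auxiliary system in which one antenna is counted twice. Next, we show that the threshold moves to $n\ln(nT)$ over $T$ training rounds, and to order $n^2$ for devices spread over a disc. Finally, at $m=2n$, ZF with channel-independent phases overstates the signal-to-noise ratio (SNR) up to which DP is free by a factor of at least $2.5$ in the large-system limit.

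## I. INTRODUCTION

AirFL aggregates model updates through the superposition of analog signals. The channel noise that perturbs the aggregate also acts as a Gaussian mechanism. Liu and Simeone [2] used it to obtain DP at no cost to training, and [3] studied the multi-antenna case. Liang *et al.* [1] then showed that, with a trusted BS, rescaling the combiner makes artificial noise unnecessary. They also gave an SNR below which even rescaling is unnecessary, so that DP is a perk.

Behind these results lies the problem of finding the shortest combiner that lets every device invert its channel within its power budget [4], [5]. This is the single-group multicast beamforming problem, which is NP-hard [6]. Its real version is the furthest hyperplane problem [7]. Earlier work provides branch-and-bound algorithms [8], [9], successive orthogonalization heuristics [10], and the structure and large-array limit of the solution [11]. In [1, Lemma 4.2], the solution is stated to be the ZF combiner whenever $m\ge n$ and the channels are i.i.d. This would mean that all $n$ power constraints are tight at the optimum. To our knowledge, the number of antennas at which this actually happens has not been studied.

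The closest results concern support vector machines. There, all constraints are tight once the dimension is of order $n\log n$ [12], [13]. For Gaussian data, Ardeshir *et al.* [14] located the transition at $2n\ln n$, up to an error of order $n\sqrt{\ln n}$. Their labels are fixed, so the program is convex. Tightness can then be tested against a leave-one-out solution that is independent of the omitted point [13]. In beamforming, the labels are replaced by phases that are optimized jointly over all channels. Removing one device may move the global optimum to another local minimum, and the leave-one-out test is no longer valid.

We overcome this difficulty and obtain the following results.

- The best ZF combiner is optimal with high probability if $m\ge n(\ln n-\sqrt{\ln n}/30)$. It is suboptimal with high probability if $n\le m\le n(\ln n-3\sqrt{\ln n})$. This determines the leading term of the threshold, and the sign and order of the second term.
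- We bound the probability that a constraint is slack, and the excess noise of ZF, from both sides. These bounds also cover large constant ratios $m/n$.
- For the DP design problem of [1], we find the threshold for an entire training run, quantify the error in the perk condition, and treat the path-loss model of its experiments.

Sec. II sets up the problem, Sec. III treats a single round, and Sec. IV returns to private training. Sec. V concludes. Longer proofs are in the appendices.

*Notation*—$\|\cdot\|$ is the Euclidean or spectral norm, $(\cdot)^H$ is the conjugate transpose, $\mathrm i=\sqrt{-1}$, and $x_+=\max\{x,0\}$. Gamma variables have unit scale. We write $\alpha=m/n$ and $\beta=\alpha^{-1/2}$. The positive constants $c_0,C_0$, and those in $O(\cdot)$, are absolute, and $\alpha_0$ is a sufficiently large absolute constant. An event is *negligible* if its probability is at most $C_0e^{-c_0n}$.

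## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1], with $n\ge2$ participating devices, $m\ge n$ antennas and $T$ rounds.

### A. Communication Model

In each round, the BS chooses a combiner $w\in\mathbb C^m$. Device $i$ has channel $h_i\in\mathbb C^m$. It clips its $d$-dimensional update to norm $c$, divides it by $w^Hh_i$, and transmits. The BS obtains the sum of the clipped updates plus Gaussian noise of variance $\sigma^2\|w\|^2$ per entry.

The power budget $P$ requires $|h_i^Hw|\ge c/\sqrt{dP}$. Measuring $w$ in units of $c/\sqrt{dP}$, the least possible noise is given by

$$(\mathrm{P1}):\quad Z=\min\{\|w\|^2:\ |h_i^Hw|\ge1,\ i=1,\dots,n\}.$$

*Assumption 1 (Rayleigh Fading):* The channels are $\mathcal{CN}(0,I_m)$, independent across devices and rounds.

This assumption is in force except in Lemma 3.1 and Sec. IV-C.

### B. Privacy Model

Composing the $T$ Gaussian mechanisms leads to the design problem [1, Eq. (33)]:

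$$(\mathrm{P0}):\quad\min\sum_t\|w^{(t)}\|^2\quad\text{s.t.}\quad|(h_i^{(t)})^Hw^{(t)}|\ge1\ \ \forall i,t,\qquad\sum_t\frac1{\|w^{(t)}\|^2}\le\frac{A_0}{\mathrm{SNR}}.$$

Here $\mathrm{SNR}=P/\sigma^2$, and $A_0$ is fixed by $d$, the DP target and the accounting method. None of our results depends on its value.

*Definition 2.1 (Perk):* DP is a *perk* if the minimizers of (P1) already satisfy the privacy constraint, that is, if

$$\mathrm{SNR}\le\mathrm{SNR}^*\triangleq\frac{A_0}{\sum_t1/Z^{(t)}}.\tag{1}$$

### C. Zero-Forcing and Power Back-Off

Let $H=[h_1,\dots,h_n]$ and $G=(H^HH)^{-1}$. The shortest $w$ with $H^Hw=z$ is $HGz$, and its squared norm is $z^HGz$. The *ZF combiners* of [1] are the vectors $HGu$ with $|u_i|=1$ for all $i$. Thus

$$Z=\min_{|z_i|\ge1}z^HGz,\qquad Z_{\rm ZF}\triangleq\min_{|u_i|=1}u^HGu.\tag{2}$$

The minimizers $w^*$, $z^*$ and $u^*$ are almost surely unique up to a common phase (Lemma A.2).

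*Definition 2.2 (Back-Off):* Device $i$ *backs off* if $|z_i^*|>1$. We denote the number of such devices by $N_n$, and put $p=\Pr[|z_n^*|>1]=\mathbb E[N_n]/n$.

Some ZF combiner solves (P1) if and only if $N_n=0$. This can fail even for $m=n=2$. The channels $h_1=(1,0)^T$ and $h_2=(2,1)^T$ give $Z=1$ and $Z_{\rm ZF}=2$, and a gap persists under small perturbations. (The proof of [1, Lemma 4.2] multiplies an entrywise inequality by $G$, which need not preserve it.)

## III. POWER BACK-OFF ANALYSIS

### A. Preliminaries

The first lemma produces devices that back off. It rests on a symmetry count like those used in geometric optimization [15].

*Lemma 3.1 (Adding Devices):* Let $h_1,h_2,\dots$ be i.i.d. with any density on $\mathbb C^m$. Let $w^*$ solve (P1) for the first $n$ devices, where $1\le n\le m$, and put $q=\Pr[\,|h_{n+1}^Hw^*|>1\mid H\,]$.

1) For $q_0\in(0,1]$ and every integer $1\le j\le nq_0/4$,
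$$\Pr[N_n\le j]\le2^{-j}+\Pr[q<q_0].$$

2) Suppose $n+1\le m$. In the system with $n+1$ devices, the last one backs off with probability at least $\mathbb E[q]$, and
$$\Pr[N_{n+1}\ge1]\ge(n+1)\,\mathbb E\Big[\frac q{N_n+1}\Big].$$

*Proof:* See Appendix B. ∎

Under Assumption 1, we have

$$q=e^{-1/Z},\qquad 1/Z\le\lambda_{\max}(H^HH)/n.\tag{3}$$

An upper bound on $p$ must account for all competing local minima. As in the cavity method for spin glasses [16], we single out one device. Let $H'=[h_1,\dots,h_{n-1}]$ and

$$\rho=\|h_n\|^2,\qquad a=H'^Hh_n/\sqrt\rho,\qquad B=H'^HH'-aa^H.$$

Rotate $\mathbb C^m$ so that $h_n$ lies along the first antenna. Then $a^H$ is the first row of $H'$, and $B$ is the Gram matrix formed from the other $m-1$ rows. Hence $\rho\sim\mathrm{Gamma}(m)$, $a\sim\mathcal{CN}(0,I_{n-1})$ and $B$ are independent.

Deleting device $n$ would leave the Gram matrix $B+aa^H$. Our auxiliary system deletes the device and also counts its antenna slightly more than twice. For $\alpha\ge\alpha_0$, define

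$$\tau=2+7\beta^2,\qquad M=B+\tau aa^H,\qquad K=M^{-1},\qquad Z'=\min_{z\in\mathcal F}z^HKz.$$

Here $\mathcal F=\{z\in\mathbb C^{n-1}:|z_j|\ge r_j\ \forall j\}$ is the constraint set of the other devices, and $z'=z'(M)$ denotes the minimizer. In (P1), all $r_j=1$. For use in Sec. IV-C, Lemmas 3.2 and 3.3 allow any fixed $r_j>0$, in both $Z$ and $Z'$. Further, put

$$s=a^HKa,\qquad\kappa=1-(\tau-1)s,\qquad b=\frac{\sqrt\rho}{\kappa}Ka,$$
$$\nu=\frac{(\tau-1)\kappa}{\rho},\qquad\omega=\frac1{(\tau-1)(1-\tau s)}.$$

Since $B\succ0$, we have $\tau s<1$, so $\kappa$, $\nu$ and $\omega$ are positive. By Lemma A.1, the event

$$\mathcal E_0=\{\|M/m-I\|\le2.5\beta,\ \ \|a\|^2\le2n,\ \ |\rho/m-1|\le\beta/1000\}$$

has negligible complement.

*Lemma 3.2 (Antenna Doubling):* For all $z\in\mathbb C^{n-1}$ and $\zeta\in\mathbb C$,

$$\begin{pmatrix}z\\\zeta\end{pmatrix}^HG\begin{pmatrix}z\\\zeta\end{pmatrix}=z^HKz+\nu\big(|b^Hz|^2+\omega|\zeta-b^Hz|^2\big).\tag{4}$$

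On $\mathcal E_0$, if device $n$ backs off, then $Z>Z'+\nu$ and $|b^Hz'|\ge|z_n^*|>1$.

*Proof:* See Appendix C. ∎

It therefore suffices to test the single vector $z'$. This vector depends on $a$ only through $M$, and the law of $a$ given $M$ is explicit.

*Lemma 3.3 (Gaussian Tail):* For every $x>0$,

$$\Pr\big[\mathcal E_0,\ |b^Hz'|^2>x\big]\le\exp\Big(-\Big(1-\frac\beta{500}\Big)\frac{mx}{\sum_jr_j^2}\Big).$$

*Proof:* See Appendix D. ∎

The second term of the threshold comes from letting the other devices adjust their phases.

*Lemma 3.4 (Phase Adjustment):* Let all $r_j=1$. There is an event $\mathcal E\subseteq\mathcal E_0$ with negligible complement on which $|b^Hz'|^2\le1+\beta/25$ implies $Z\le Z'+\nu$.

*Proof:* See Appendix E. ∎

### B. The Antenna Threshold

*Proposition 3.1 (Back-Off Probability):* For all $\alpha\ge\alpha_0$,

$$p\le\exp(-\alpha-\sqrt\alpha/28)+C_0e^{-c_0n}.$$

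*Proof:* By Lemmas 3.2 and 3.4, back-off on $\mathcal E$ forces $|b^Hz'|^2>1+\beta/25$. Since $(1+\beta/25)(1-\beta/500)\ge1+\beta/28$, Lemma 3.3 gives

$$\Pr[\mathcal E,\ |z_n^*|>1]\le\exp(-\alpha-\sqrt\alpha/28).\tag{5}$$

Adding $\Pr[\mathcal E^c]$ proves the claim. ∎

*Theorem 3.1 (Sharp Threshold):* As $n\to\infty$,

$$\Pr[Z_{\rm ZF}=Z]\to\begin{cases}1,&\text{if }m\ge n\big(\ln n-\tfrac1{30}\sqrt{\ln n}\big),\\[2pt]0,&\text{if }n\le m\le n\big(\ln n-3\sqrt{\ln n}\big).\end{cases}$$

*Proof:* In the first case, $\alpha+\sqrt\alpha/28-\ln n\to\infty$. Proposition 3.1 then gives $\Pr[N_n\ge1]\le np\to0$.

In the second case, take $q_0=\exp(-(\sqrt\alpha+1.2)^2)$. By (3) and Lemma A.1, the event $q<q_0$ is negligible. Moreover, $nq_0\ge\exp(0.6\sqrt{\ln n}-1.44)\to\infty$. Apply Lemma 3.1 with $j=\lfloor nq_0/4\rfloor$. ∎

When $m/n$ stays bounded, the same proof shows that a positive fraction of the devices back off, except with probability exponentially small in $n$. The next theorem measures what is lost by forbidding back-off.

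*Theorem 3.2 (Price of ZF):* For $\alpha_0\le\alpha\le\sqrt n$,

$$e^{-\alpha-3\sqrt\alpha}\le\frac{\mathbb E[N_n]}n\le e^{-\alpha-\sqrt\alpha/30},\tag{6}$$

$$e^{-\alpha-6\sqrt\alpha}\le\mathbb E\Big[1-\frac Z{Z_{\rm ZF}}\Big]\le e^{-\alpha-\sqrt\alpha/30}.\tag{7}$$

*Proof:* See Appendix F. ∎

*Remark 3.1 (The effect of optimizing the phases):* For fixed phases, the ZF combiner $w$ of the first $n-1$ devices satisfies $(n-1)/\|w\|^2\sim\mathrm{Gamma}(m-n+2)$. Hence $\Pr[|h_n^Hw|>1]=(1-1/n)^{m-n+2}$, which is $e^{-\alpha+O(1)}$ for $\alpha\le\sqrt n$. This coupon-collector probability is what a leave-one-out calculation would predict for $p$. By (6), the true value is smaller by a factor $e^{\Theta(\sqrt\alpha)}$.

## IV. CONSEQUENCES FOR FREE-DP AIRFL

### A. Optimality over the Entire Training

The feasible values of $\|w^{(t)}\|^2$ under the power constraints form the interval $[Z^{(t)},\infty)$. The norm allocation of [1, Proposition 4.2] therefore remains valid once the ZF norm is replaced by $\sqrt{Z^{(t)}}$. The following theorem says when this replacement is needed.

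*Theorem 4.1 (Threshold for $T$ Rounds):* Let $n\to\infty$ with $\ell\triangleq\ln(nT)\le\sqrt n$. The following statements hold with probability tending to one.

1) If $m\ge n(\ell-\sqrt\ell/30)$, then scaled ZF combiners solve (P0) at every SNR.

2) If $n\le m\le n(\ell-6\sqrt\ell)$, then no choice of scaled ZF combiners solves (P0) at any SNR at which DP is a perk.

*Proof:* See Appendix G. ∎

### B. The SNR Range in Which DP Is a Perk

The perk condition [1, Eq. (52)] is (1) with $u^HG^{(t)}u$ in place of $Z^{(t)}$, for an unspecified phase vector $u$. Denote the resulting threshold by $\mathrm{SNR}_u$.

*Proposition 4.1 (Unoptimized Phases):* Let $u$ be independent of the channels. As $T\to\infty$, the ratio $\mathrm{SNR}_u/\mathrm{SNR}^*$ converges almost surely to a constant $R_{m,n}$. As $n\to\infty$ with $m/n\to\bar\alpha\in(1,\infty)$,

$$\frac1{(\bar\alpha-1)\bar x}\le\liminf R_{m,n}\le\limsup R_{m,n}\le\frac{\sqrt{\bar\alpha}+1}{\sqrt{\bar\alpha}-1},$$

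where $\bar x>0$ solves $\bar x+\frac23\sqrt\pi\,\bar x^{3/2}=\ln\frac{\bar\alpha}{\bar\alpha-1}$.

*Proof:* See Appendix H. ∎

*Remark 4.1 (An apparent perk):* For $\bar\alpha=2$, we have $\bar x<0.4$, so the ratio lies between $2.5$ and $5.83$. When $\mathrm{SNR}^*<\mathrm{SNR}\le\mathrm{SNR}_u$, fixed-phase ZF does meet the privacy constraint. However, privacy looks free there only because the non-private baseline is noisier than necessary.

For large $\bar\alpha$, both bounds are $1+\Theta(\bar\alpha^{-1/2})$. The gain from optimizing the phases thus decays polynomially in $m/n$, whereas by (7) the further gain from back-off decays exponentially.

### C. Unequal Path Loss

The experiments of [1] place the devices uniformly in a disc, with free-space path loss. Up to a common scale, this gives $h_i=\tilde h_i/\sqrt{U_i}$, where $\tilde h_i\sim\mathcal{CN}(0,I_m)$ and $U_i\sim\mathcal U(0,1)$ are all independent.

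*Proposition 4.2 (Devices in a Disc):* In this model, as $n\to\infty$, $\Pr[Z_{\rm ZF}=Z]$ tends to $0$ if $n\le m=o(n^2)$, and to $1$ if $m/n^2\to\infty$.

*Proof:* Here $q=Z(1-e^{-1/Z})$, which increases with $Z$. By Lemma A.1 and the law of large numbers, with probability tending to one,

$$Z\ge\frac{\sum_iU_i}{\lambda_{\max}(\tilde H^H\tilde H)}\ge\frac{n/3}{5m}.$$

On this event, $q\ge n/(16m)$. The first claim follows from Lemma 3.1 with $j=\lfloor n^2/(64m)\rfloor$.

For the second claim, condition on the $U_i$ and rescale $w$. This gives a Rayleigh system with threshold $1$ for device $n$ and $r_j^2=U_j/U_n$, so $\sum_jr_j^2\le n/U_n$. Lemmas 3.2 and 3.3 yield

$$p\le\mathbb E\big[e^{-\alpha U_n/2}\big]+C_0e^{-c_0n}\le2n/m+C_0e^{-c_0n}.$$

Hence $np\to0$. ∎

## V. CONCLUSIONS AND DISCUSSIONS

We determined when ZF is the optimal combiner for AirFL with channel inversion. In i.i.d. Rayleigh fading, it takes $n\ln n-\Theta(n\sqrt{\ln n})$ antennas for one round and about $n\ln(nT)$ for $T$ rounds. For devices in a disc, it takes order $n^2$. In the i.i.d. case, ZF is nearly optimal well below the threshold, provided that its phases are optimized.

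The coefficient of $n\sqrt{\ln n}$ is located only between $1/30$ and $3$, and its exact value remains open. We did not optimize $\alpha_0$, so the bounds should not be read as numerical predictions for small arrays. The results also give no efficient method for finding the best phases. Lastly, we treated the unbounded-domain design problem that is solved in [1], and not its bounded-domain variant.

## APPENDIX A: IMPORTANT LEMMAS

*Lemma A.1 (Concentration):* Let $t>0$. If $\Gamma\sim\mathrm{Gamma}(j)$, then each of the events $\sqrt\Gamma>\sqrt j+t$ and $\sqrt\Gamma<\sqrt j-t$ has probability at most $e^{-t^2}$. If $X\in\mathbb C^{l\times k}$, $k\le l$, has i.i.d. $\mathcal{CN}(0,1)$ entries, then with probability at least $1-3ke^{-t^2}$ its singular values lie in

$$\big[\sqrt{l-k}-\sqrt k-2t,\ \sqrt l+\sqrt k+2t\big].$$

In particular, $\lambda_{\max}(H^HH)\le n(\sqrt\alpha+1.2)^2$ outside a negligible event. If $\alpha\ge\alpha_0$, then outside a negligible event $\mathcal E_0$ holds and

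$$\|H^HH/m-I\|\le2.45\beta,\qquad\|B/m-I\|\le2.45\beta.\tag{8}$$

*Proof:* The Chernoff exponent of $\Gamma$ at $j(1+x)^2$, $x>-1$, is $j[(1+x)^2-1-2\ln(1+x)]\ge jx^2$.

The matrix $X$ has the singular values of a $k\times k$ bidiagonal matrix [17]. Its squared diagonal entries are Gamma variables of shapes $l,\dots,l-k+1$, and its squared off-diagonal entries are Gamma variables of shapes $k-1,\dots,1$. A union bound and the triangle inequality give the interval.

For the remaining claims, take $t=\sqrt n/10$ for the matrices and for $\|a\|^2$, and $t=\sqrt n/3000$ for $\rho$. Then use $\|M-B\|=\tau\|a\|^2\le2\tau\beta^2m$. ∎

*Lemma A.2 (Uniqueness):* Let $\mathcal C\subseteq\mathbb C^k$ be closed and nonempty, and let $V$ be a random positive definite matrix with a density. Almost surely, any two minimizers of $z^HVz$ over $\mathcal C$ differ by a phase factor.

*Proof:* The minimum is a concave function of $V$, so it is differentiable almost everywhere. For each minimizer $z$, the matrix $zz^H$ is a supergradient. At a point of differentiability, the supergradient is unique. ∎

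*Lemma A.3 (Log-Concave Tilts):* Let $a$ have density proportional to $e^{-a^HQa}\varphi(a)$, where $Q\succ0$, $\varphi$ is log-concave, and $\varphi(e^{\mathrm i\theta}a)=\varphi(a)$ for all $\theta$. Then, for $v\ne0$ and $x>0$,

$$\Pr[|v^Ha|^2>x]\le\exp\big(-x/(v^HQ^{-1}v)\big).$$

*Proof:* Under $\mathcal{CN}(0,Q^{-1})$, write $a=\xi\,Q^{-1}v/(v^HQ^{-1}v)+a_\perp$, where $\xi=v^Ha$ is independent of the circularly symmetric Gaussian vector $a_\perp$. The function $\xi\mapsto\mathbb E[\varphi(a)\mid\xi]$ is rotation invariant, and it is log-concave by Prékopa's theorem on marginals [18]. It is therefore nonincreasing in $|\xi|$. Reweighting by such a function cannot increase the tail of $|\xi|$, and the stated bound is the Gaussian tail. ∎

## APPENDIX B: PROOF OF LEMMA 3.1

Consider (P1) with $n+j$ devices. Let $\mathcal S$ be the set of devices whose constraints are slack at every minimizer. By exchangeability, the quantity $\mathbb E\big[\mathbf 1\{J\subseteq\mathcal S\}/\binom{|\mathcal S|}j\big]$ is the same for all sets $J$ of $j$ devices, where $0/0=0$. Its sum over $J$ is $\Pr[|\mathcal S|\ge j]$.

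Take $J=\{n+1,\dots,n+j\}$. Given $H$, all constraints in $J$ are slack at $w^*$ with probability $q^j$. In that case, $w^*$ remains the unique minimizer up to phase, so $J\subseteq\mathcal S$ and $|\mathcal S|=N_n+j$. Therefore

$$\binom{n+j}j\,\mathbb E\bigg[q^j\Big/\binom{N_n+j}j\bigg]\le\Pr[|\mathcal S|\ge j].$$

The case $j=1$ of this argument proves part 2. For part 1, the same inequality gives

$$\Pr[N_n\le j,\ q\ge q_0]\le q_0^{-j}\binom{2j}j\Big/\binom{n+j}j\le\Big(\frac{2j}{nq_0}\Big)^j\le2^{-j}.\qquad∎$$

## APPENDIX C: PROOF OF LEMMA 3.2

Put $x=\zeta/\sqrt\rho$. The condition $h_n^Hw=\zeta$ fixes the coordinate of $w$ along $h_n$ to be $x$. Minimizing the norm of the orthogonal component subject to $H'^Hw=z$ shows that the left side of (4) equals

$$|x|^2+(z-ax)^HB^{-1}(z-ax).\tag{9}$$

The Sherman–Morrison formula gives $B^{-1}=K+\tau Kaa^HK/(1-\tau s)$. With $y=a^HKz$, expression (9) becomes

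$$z^HKz+\frac{\tau|y|^2-2\operatorname{Re}(\bar xy)+\kappa|x|^2}{1-\tau s}=z^HKz+\frac{\tau-1}\kappa|y|^2+\frac{\kappa\,|x-y/\kappa|^2}{1-\tau s}.$$

Here we used $\tau\kappa-1=(\tau-1)(1-\tau s)$. Substituting $y=\kappa\,b^Hz/\sqrt\rho$ proves (4).

On $\mathcal E_0$, we have

$$\|mK-I\|\le3\beta,\qquad s\le3\beta^2,\qquad\kappa=1+O(\beta^2),\qquad m\nu=1+O(\beta).\tag{10}$$

Hence $1/\omega\ge(1+7\beta^2)(1-3\tau\beta^2)\ge1$. Minimizing (4) over $|\zeta|\ge1$ then gives

$$Z\le z^HKz+\nu\big(|b^Hz|^2+(1-|b^Hz|)_+^2\big)\qquad\text{for all }z\in\mathcal F.\tag{11}$$

Since $\eta^2+(1-\eta)^2\le1$ for $\eta\in[0,1]$, taking $z=z'$ yields

$$Z\le Z'+\nu\max\{1,|b^Hz'|^2\}.\tag{12}$$

Now suppose that the optimum $z^*=(z,\zeta)$ has $|\zeta|>1$. The constraint on $\zeta$ is inactive, so (4) forces $\zeta=b^Hz$. Thus $Z\ge Z'+\nu|\zeta|^2>Z'+\nu$. Comparing with (12) gives $|b^Hz'|\ge|\zeta|$. ∎

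## APPENDIX D: PROOF OF LEMMA 3.3

The matrix $B$ is complex Wishart of size $n-1$ with $m-1$ degrees of freedom. The joint density of $(B,a)$ is therefore proportional to $(\det B)^{m-n}e^{-\operatorname{tr}B-\|a\|^2}$ on $B\succ0$.

The map $(B,a)\mapsto(M,a)$ has unit Jacobian. Also, $\det B=(1-\tau s)\det M$ and $\operatorname{tr}B=\operatorname{tr}M-\tau\|a\|^2$. Given $M$, the density of $a$ is thus proportional to

$$f(a)=(1-\tau s)_+^{m-n}e^{(\tau-1)\|a\|^2}=e^{-a^HQa}\big[(1-\tau s)_+e^{\tau s}\big]^{m-n},\tag{13}$$

where $Q=\tau(m-n)K-(\tau-1)I$. The last factor is phase invariant. It is log-concave because $s$ is convex in $a$, and $t\mapsto\ln(1-t)+t$ is concave and nonincreasing on $[0,1)$.

Fix $M$ with $\|M/m-I\|\le2.5\beta$. An eigenvalue $m(1+\varepsilon)$ of $M$ corresponds to the eigenvalue

$$m^2\big[1-(\tau-2)\varepsilon-(\tau-1)\varepsilon^2-\tau\beta^2(1+\varepsilon)\big]=m^2(1+O(\beta^2))$$

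of $MQM=\tau(m-n)M-(\tau-1)M^2$. No term of order $\beta$ appears, because $\tau-2=O(\beta^2)$. In particular, $Q\succ0$.

If $|z_j'|>r_j$, then optimality gives $(Kz')_j=0$, that is, $z_j'=((I-mK)z')_j$. Hence $\|z'\|^2\le\sum_jr_j^2+9\beta^2\|z'\|^2$, or

$$\|z'\|^2\le\frac{\sum_jr_j^2}{1-9\beta^2}.\tag{14}$$

Apply Lemma A.3 conditionally on $M$, with $v=Kz'$. The variance parameter is

$$v^HQ^{-1}v=z'^H(MQM)^{-1}z'\le(1+O(\beta^2))\frac{\sum_jr_j^2}{m^2}.$$

On $\mathcal E_0$, we have $|b^Hz'|^2=\rho|v^Ha|^2/\kappa^2\le m(1+\beta/1000+O(\beta^2))|v^Ha|^2$. Averaging over $M$ proves the lemma. ∎

## APPENDIX E: PROOF OF LEMMA 3.4

**Step 1: the event $\mathcal E$.** Let $u_j=z_j'/|z_j'|$ and

$$L_\theta(a)=\sum_{j<n}|\operatorname{Im}(e^{-\mathrm i\theta}\bar a_ju_j)|,\qquad\mathcal E=\mathcal E_0\cap\{\min_\theta L_\theta(a)\ge n/2\}.$$

Fix $M$ with $\|M/m-I\|\le2.5\beta$, which also fixes $u$. Let $\gamma$ be the measure $\mathcal{CN}(0,I_{n-1})$, and let $\mathcal B=\{\|a\|^2\le2n\}$. Markov's inequality gives $\gamma(\mathcal B)\ge1/2$.

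Under $\gamma$, the summands of $L_\theta$ are i.i.d. and sub-Gaussian, with mean $1/\sqrt\pi>0.56$. Hence $\gamma(L_\theta<0.53n)\le C_0e^{-c_0n}$ for each $\theta$. On $\mathcal B$, the map $\theta\mapsto L_\theta$ is $\sqrt2\,n$-Lipschitz. A union bound over a grid of mesh $1/50$ shows that $\mathcal B\cap\{\min_\theta L_\theta<n/2\}$ is negligible under $\gamma$.

On $\mathcal B$, we have $s=(1+O(\beta))\|a\|^2/m$. By (13),

$$\ln f(a)+\|a\|^2=(m-n)\ln(1-\tau s)+\tau\|a\|^2=O(\beta n).$$

Thus $\Pr[a\in\mathcal D\mid M]\le e^{O(\beta n)}\gamma(\mathcal D)/\gamma(\mathcal B)$ for every measurable $\mathcal D\subseteq\mathcal B$. For large $\alpha_0$, the factor $e^{O(\beta n)}$ is at most $e^{c_0n/2}$. After adjusting the constants, $\mathcal E^c$ is negligible.

**Step 2: rotating the phases.** Work on $\mathcal E$, and write $b^Hz'=\eta e^{\mathrm i\theta}$ with $\eta\ge0$. By (12), we may assume $1<\eta^2\le1+\beta/25$. Put $\chi_j=e^{-\mathrm i\theta}\bar b_jz_j'$, so that $\sum_j\chi_j=\eta$. By (10), $\|\sqrt m\,b-a\|=O(\beta\sqrt n)$ and $\|b\|=O(\beta)$. Since $|z_j'|\ge1$,

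$$L\triangleq\sum_j|\operatorname{Im}\chi_j|\ge\frac{n/2-O(\beta n)}{\sqrt m}=\Big(\frac12-O(\beta)\Big)\beta\sqrt n.$$

Let $S$ be diagonal, with $S_{jj}=1$ if $\operatorname{Im}\chi_j\ge0$ and $S_{jj}=-1$ otherwise. The vector

$$z''=\cos\vartheta\;z'+\mathrm i\sin\vartheta\;Sz'$$

has the same entry moduli as $z'$, so it lies in $\mathcal F$ for every real $\vartheta$. Choose $\vartheta=\arcsin(1/(10\sqrt n))$.

**Step 3: cost and gain.** The cross term in $z''^HKz''$ vanishes, because $\vartheta=0$ minimizes this expression. The eigenvalues of $K$ differ by at most $5\beta/(m(1-6.25\beta^2))$. By (10) and (14),

$$z''^HKz''-Z'=\sin^2\vartheta\,\big[(Sz')^HK(Sz')-z'^HKz'\big]\le\nu\,(0.05\beta+O(\beta^2)).$$

On the other hand, since $\eta>1$ and $\cos\vartheta\ge0.99$,

$$|b^Hz''|^2=\eta^2\cos^2\vartheta-2\eta L\sin\vartheta\cos\vartheta+\sin^2\vartheta\,|b^HSz'|^2\le\eta^2-0.099\beta+O(\beta^2).$$

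Finally, $(1-|b^Hz''|)_+\le\|b\|\,\|z''-z'\|=O(\beta)$. Inserting $z''$ into (11) gives

$$Z\le Z'+\nu\big(\eta^2-0.049\beta+O(\beta^2)\big)\le Z'+\nu.\qquad∎$$

## APPENDIX F: PROOF OF THEOREM 3.2

Since $n\ge\alpha^2\ge\alpha_0^2$, we may assume $nC_0e^{-c_0n}\le e^{-2\alpha}$.

**(1) Proof of (6).** The upper bound follows from Proposition 3.1. For the system of the first $n-1$ devices, (3) and Lemma A.1 give, outside a negligible event,

$$q\ge\exp\Big(-\frac n{n-1}(\sqrt\alpha+1.2)^2\Big)\ge e^{-\alpha-2.5\sqrt\alpha}.\tag{15}$$

Part 2 of Lemma 3.1 now gives the lower bound.

**(2) Upper bound in (7).** Put $u_i=z_i^*/|z_i^*|$. The vector $u-z^*$ is supported on the devices that back off, where $Gz^*$ vanishes. Hence $u^HGu=Z+(u-z^*)^HG(u-z^*)$. We also have $Z\ge n\lambda_{\min}(G)$, and (8) gives $\lambda_{\max}(G)\le2\lambda_{\min}(G)$. Outside a negligible event, therefore,

$$1-\frac Z{Z_{\rm ZF}}\le\frac2n\sum_i(|z_i^*|-1)^2.$$

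For $x\ge1$, we have $(x-1)^2\le\mathbf 1\{x>1\}+(x^2-4)_+$. By (5) and Lemmas 3.2 and 3.3,

$$\mathbb E\big[(|z_n^*|-1)^2\mathbf 1_{\mathcal E}\big]\le e^{-\alpha-\sqrt\alpha/28}+\int_4^\infty e^{-\alpha x/2}dx.$$

The same bound holds for each device with its own copy of $\mathcal E$. If (8) or one of these $n$ events fails, use $1-Z/Z_{\rm ZF}\le1$. The expectation in (7) is thus at most $2e^{-\alpha-\sqrt\alpha/28}+O(e^{-2\alpha})\le e^{-\alpha-\sqrt\alpha/30}$.

**(3) Lower bound in (7).** Define $g_i=|\sum_{j\ne i}G_{ij}u_j^*|/G_{ii}$. Optimality of the phase $u_i^*$ gives $\bar u_i^*(Gu^*)_i=G_{ii}(1-g_i)$. Take $z_i=(1+\delta_i)u_i^*$ with $\delta_i=G_{ii}(g_i-1)_+/\lambda_{\max}(G)$. Expanding $z^HGz$ gives

$$Z\le Z_{\rm ZF}-\sum_i\frac{G_{ii}^2(g_i-1)_+^2}{\lambda_{\max}(G)}.$$

Since $Z_{\rm ZF}\le n\lambda_{\max}(G)$, on the event (8) we obtain

$$1-\frac Z{Z_{\rm ZF}}\ge\frac1{4n}\sum_i(g_i-1)_+^2.\tag{16}$$

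Let $\hat u$ consist of the first $n-1$ entries of $u^*$. By (9), $\hat u$ minimizes $u^HB^{-1}u-2|a^HB^{-1}u|/\sqrt\rho$ over vectors with unit-modulus entries, and

$$g_n=\frac{\sqrt\rho\,|a^HB^{-1}\hat u|}{1+a^HB^{-1}a}.$$

Let $u^0$ minimize $u^HB^{-1}u$ over the same set. Comparing the two objectives gives $|a^HB^{-1}\hat u|\ge|a^HB^{-1}u^0|$.

Given $B$ satisfying (8), the variable $a^HB^{-1}u^0$ is circular Gaussian with variance at least $(n-1)/(m^2(1+2.45\beta)^2)$. Its squared modulus therefore exceeds $(1+\beta/100)/m$ with probability at least $e^{-\alpha-5\sqrt\alpha}$. When this happens, and $\mathcal E_0$ and (8) hold, we have $g_n\ge1+\beta^2$. By (16) and exchangeability,

$$\mathbb E\Big[1-\frac Z{Z_{\rm ZF}}\Big]\ge\frac{\beta^4}4\big(e^{-\alpha-5\sqrt\alpha}-O(e^{-2\alpha})\big)\ge e^{-\alpha-6\sqrt\alpha}.\qquad∎$$

## APPENDIX G: PROOF OF THEOREM 4.1

**Part 1.** Proposition 3.1 gives $nTp\to0$. With probability tending to one, a ZF combiner therefore attains $Z^{(t)}$ in every round. Each combiner in a solution of (P0) can then be replaced by a scaled ZF combiner of the same norm.

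**Part 2.** When DP is a perk, a solution of (P0) must solve (P1) in every round. It suffices to find one round with $N_n\ge1$. If $\alpha\le\ln n-3\sqrt{\ln n}$, this follows from Theorem 3.1.

Otherwise, $\alpha_0\le\alpha\le\sqrt n$ for large $n$, and $\ln T=\ell-\ln n\ge3\sqrt\ell$. Proposition 3.1 gives $\mathbb E[N_{n-1}]\le ne^{-\alpha}$. By Markov's inequality, with probability at least $1/2$, both $N_{n-1}\le4ne^{-\alpha}$ and (15) hold. Part 2 of Lemma 3.1 yields

$$\Pr[N_n\ge1]\ge\frac{ne^{-\alpha-2.5\sqrt\alpha}}{2(1+4ne^{-\alpha})}\ge\frac{e^{-2.5\sqrt\ell}}{10}\min\{1,ne^{-\alpha}\}.$$

We have $T\ge e^{3\sqrt\ell}$ and $Tne^{-\alpha}\ge e^{6\sqrt\ell}$, so $T\Pr[N_n\ge1]\to\infty$. Independence across rounds finishes the proof. ∎

## APPENDIX H: PROOF OF PROPOSITION 4.1

By unitary invariance, $n/(u^HGu)$ has the law of $1/G_{nn}$, which is $\mathrm{Gamma}(m-n+1)$. The law of large numbers gives $R_{m,n}=n\,\mathbb E[1/Z]/(m-n+1)$. The upper bound follows from (3) by integrating the tail in Lemma A.1.

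For the lower bound, we analyze a successive orthogonalization in the style of [10]. Start from $w_0=0$. To obtain $w_{j+1}$, add to $w_j$ the shortest multiple of $h_{j+1}^\perp$ that satisfies constraint $j+1$. Here $h_{j+1}^\perp$ is the component of $h_{j+1}$ orthogonal to $h_1,\dots,h_j$, so the earlier constraints are unaffected. With $X_j=\|w_j\|^2$, we have $Z\le X_n$ and

$$X_{j+1}=X_j+\frac{(1-\sqrt{X_j}\,|\xi_j|)_+^2}{\Gamma_j},$$

where $\xi_j\sim\mathcal{CN}(0,1)$, $\Gamma_j\sim\mathrm{Gamma}(m-j)$ and $X_j$ are independent.

For all $t\ge0$,

$$(1+\sqrt\pi\,t)\,\mathbb E(1-t|\xi_j|)_+^2\le1.\tag{17}$$

Indeed, for $t\le1$ the expectation is at most $1-\sqrt\pi\,t+t^2$, so the product is at most $1-t^2(\pi-1-\sqrt\pi\,t)\le1$. For $t\ge1$, the expectation is at most $\int_0^{1/t}2r(1-tr)^2dr=1/(6t^2)$.

Let $F(x)=x+\frac23\sqrt\pi\,x^{3/2}$. Then $F(x+y)-F(x)\le(1+\sqrt{\pi x})\,y+\frac23\sqrt\pi\,y^{3/2}$ for $x,y\ge0$. By (17),

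$$\mathbb E[F(X_n)]\le\sum_{j=0}^{n-1}\Big(\frac1{m-j-1}+\frac23\sqrt\pi\,\mathbb E\big[\Gamma_j^{-3/2}\big]\Big)\longrightarrow\ln\frac{\bar\alpha}{\bar\alpha-1},$$

since $\mathbb E[\Gamma_j^{-3/2}]=O((m-n)^{-3/2})$. The function $F$ is convex and increasing, so Jensen's inequality gives $\limsup\mathbb E[Z]\le\bar x$. The bound $\mathbb E[1/Z]\ge1/\mathbb E[Z]$ finishes the proof. ∎
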